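# Optimal Deterministic and Improved Randomized Facility Location with Predictions for Envy Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof facility location on the unit interval under the envy ratio, given a prediction of the optimal location. Aziz, Guo, Lam and Zhou gave a deterministic mechanism that is $\alpha$-consistent and $\frac{\alpha}{\alpha-1}$-robust, and stated that this trade-off is optimal. We show that it is not, and we determine the optimum: for $\alpha\in[1,2]$, the best robustness of an $\alpha$-consistent deterministic mechanism is exactly $\frac{2\alpha+2}{2\alpha-1}$. In particular, perfect consistency is compatible with robustness $4$. We also find the exact deterministic trade-off for every bound on the prediction error. For randomized mechanisms without predictions, we narrow the range of the optimal ratio from $[1.125,1.895]$ to $[5/3,1.738]$. With predictions, randomization improves on the deterministic frontier at every point, and the best robustness under perfect consistency lies between $3$ and $13/4$.

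## 1 Introduction

A planner must place a facility on an interval, and each of $n$ agents wants it nearby. The agents' locations are private, so the planner needs a *strategyproof* rule, under which no agent gains by lying. One way to measure the fairness of a placement is its *envy ratio*: the utility of the best-off agent divided by that of the worst-off agent. Ding et al. [7] introduced this objective to facility location and proved that the best deterministic strategyproof approximation ratio is $2$.

Aziz, Guo, Lam and Zhou [2] gave the planner a prediction of the optimal location. A mechanism is then judged by its ratio when the prediction is correct (*consistency*) and when it is arbitrary (*robustness*). Their $\alpha$-Bounding Interval Mechanism ($\alpha$-BIM) projects the prediction onto $[1-\frac1\alpha,\frac1\alpha]$. It is $\alpha$-consistent and $\frac{\alpha}{\alpha-1}$-robust. Their Theorem 3.3 states that no deterministic, anonymous, strategyproof mechanism improves both guarantees, and an accompanying footnote states that $1$-consistency forces unbounded robustness.

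The following rule shows that these two impossibility statements fail. Suppose by symmetry that the prediction $\hat y$ is at most $\frac12$. If $\hat y\ge\frac14$, output $\hat y$. Otherwise output $\hat y$ unless some agent strictly prefers $\frac34$, in which case output $\frac34$. This rule is anonymous and strategyproof, and we will see that it is $1$-consistent and $4$-robust.

The argument in [2] misses this rule because it uses Moulin's characterization [12], which concerns the domain of *all* single-peaked preferences. In the envy ratio model, preferences depend only on distance. This smaller domain admits additional, discontinuous strategyproof rules [11].

### 1.1 Our Results

All results hold for every number $n\ge2$ of agents, and no lower bound assumes anonymity.

1. For $\alpha\in[1,2]$, the deterministic $\alpha$-Veto Mechanism is $\alpha$-consistent and $\frac{2\alpha+2}{2\alpha-1}$-robust (Theorem 3.2). This beats $\alpha$-BIM for every $\alpha<2$.

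2. No deterministic strategyproof mechanism does better (Theorem 3.3). More generally, for every robustness level and error bound, we determine the best deterministic ratio on predictions within that error (Theorem 3.5).

3. Without predictions, we give a randomized mechanism with ratio below $1.738$ (Theorem 4.1) and a lower bound of $5/3$ (Theorem 4.3). The previous bounds were $1+2/\sqrt5\approx1.8944$ and $1.12579$ [2].

4. With predictions, we give randomized mechanisms that beat the deterministic frontier (Theorem 4.4). We also prove lower bounds for this setting (Theorem 4.5), which [2] left open.

The table shows the resulting bounds on robustness.

| Consistency | $1$ | $5/4$ | $3/2$ | $7/4$ |
|---|---|---|---|---|
| $\alpha$-BIM [2] | $\infty$ | $5$ | $3$ | $7/3$ |
| Deterministic optimum | $4$ | $3$ | $5/2$ | $11/5$ |
| Randomized upper bound | $13/4$ | $5/2$ | $17/8$ | $1.738$ |
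| Randomized lower bound | $3$ | $25/11$ | $13/7$ | $5/3$ |

Proofs not given in the main text appear in the appendices.

### 1.2 Related Work

**Fairness in facility location.** Procaccia and Tennenholtz [13] initiated approximate mechanism design without money and treated the maximum cost. Cai et al. [6] studied additive envy. For the envy ratio on a fixed interval, the bounds of [2, 7] are the best that we know of. Our bound of $5/3$ uses the deviation argument of [13], as do the randomized lower bounds in [2, 7]. The improvement comes from estimating the objective by a supporting line rather than a step function.

**Facility location with predictions.** Consistency and robustness go back to Lykouris and Vassilvitskii [10]. They were brought to facility location by Agrawal et al. [1] and Xu and Lu [14]; see [3, 5] for randomized mechanisms under other objectives. Designing for a prescribed error tolerance, as in Theorem 3.5, is an idea used for other problems in [4, 9].

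**Strategyproof rules.** Massó and Moreno de Barreda [11] characterized the strategyproof rules for symmetric single-peaked preferences as median rules disturbed by jumps. Our two-point veto rule is a simple member of their class; our contribution is the choice of its two points and the matching lower bound. The mechanism of Section 4.1 uses the compensation principle behind the left-right-middle mechanism [13] and the boomerang mechanisms of Feldman and Wilf [8].

## 2 Preliminaries

A *profile* is $\mathbf x=(x_1,\dots,x_n)\in[0,1]^n$, where $n\ge2$. We write $\ell=\min_ix_i$, $r=\max_ix_i$ and $m=\frac{\ell+r}2$. A facility at $y\in[0,1]$ gives agent $i$ utility $u(y,x_i)=1-|y-x_i|$, and its *envy ratio* is
$$\mathrm{ER}(y,\mathbf x)=\frac{\max_iu(y,x_i)}{\min_iu(y,x_i)}\in[1,\infty].$$
If $\ell=r$, the envy ratio is $1$, so our upper bound proofs assume $\ell<r$. The midpoint $m$ minimizes $\mathrm{ER}(\cdot,\mathbf x)$ [7, Lemma 1]. We put $\rho(y,\mathbf x)=\mathrm{ER}(y,\mathbf x)/\mathrm{ER}(m,\mathbf x)$.

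A *mechanism* $f$ maps a profile, and possibly a prediction $\hat y\in[0,1]$, to a location $Y\in[0,1]$, which may be random. Its *ratio* on that input is $\mathbb E\,\rho(Y,\mathbf x)$, as defined in [7] and as used in the analyses of [2]. Without predictions, its *approximation ratio* is the supremum of its ratio over all profiles.

**Definition 2.1.** A mechanism is *strategyproof* if, for every prediction and all reports of the others, agent $i$ minimizes $\mathbb E|Y-x_i|$ by reporting $x_i$. It is *anonymous* if permuting the reports does not affect its output. It is *$\gamma$-consistent* if its ratio is at most $\gamma$ whenever $\hat y=m$, and *$\beta$-robust* if its ratio is always at most $\beta$.

We describe mechanisms only for $\hat y\le\frac12$. For $\hat y>\frac12$, reflect the input about $\frac12$, run the mechanism, and reflect the output back.

Our upper bounds use the following estimates. The first inequality in (a) is the two-agent reduction of [2, Lemma 3.1].

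**Lemma 2.2.** Let $D(y)=1-\max\{y-\ell,r-y\}$ be the minimum utility at $y$, and let $G(y)=\frac{2-r+\ell}{D(y)}-1$.

- (a) $\rho(y,\mathbf x)\le \mathrm{ER}(y,(\ell,r))\le1/D(y)$. In particular, $\rho(y,\mathbf x)\le1/b$ if $y\in[b,1-b]$.
- (b) $\rho(y,\mathbf x)\le G(y)$, and $G(y)=\mathrm{ER}(y,(\ell,r))$ for $y\in[\ell,r]$.
- (c) $\rho(y,\mathbf x)\le\frac{2(1-m)}{1-y}-1$ if $y\ge m$, and $\rho(y,\mathbf x)\le\frac{2m}{y}-1$ if $y\le m$.

*Proof.* Let $w=1-\frac{r-\ell}2$ and $M\ge w$ be the minimum and maximum utilities at $m$, and let $\delta=|y-m|$. Then $D(y)=w-\delta$, and the maximum utility at $y$ is at most $M+\delta$. Hence
$$\rho(y,\mathbf x)\le\frac{M+\delta}{M}\cdot\frac{w}{w-\delta}\le\frac{w+\delta}{w-\delta}=G(y).$$
For $y\in[\ell,r]$, the extreme agents have utilities $w\pm\delta$. This proves (b), and also the first inequality of (a) for such $y$. For $y\notin[\ell,r]$, we have $\rho(y,\mathbf x)\le\mathrm{ER}(y,\mathbf x)=\mathrm{ER}(y,(\ell,r))$. The second inequality of (a) holds because utilities are at most $1$. Finally, $\frac{w+\delta}{w-\delta}$ is nonincreasing in $w$, and $w\ge\max\{m,1-m\}$. This gives (c). ∎

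Our lower bounds use the profiles $\langle s,t\rangle$, in which agents $1,\dots,n-1$ are at $s$ and agent $n$ is at $t$. Their optimal envy ratio is $1$. Under a strategyproof mechanism, the agents at $s$ cannot gain by jointly reporting $s'$. This standard fact follows by changing their reports one at a time, since no step decreases the expected distance to $s$. We may therefore treat them as a single agent.

## 3 Deterministic Mechanisms with Prediction

For $0\le a<z\le1$, define the *veto rule*
$$\mathrm{Veto}_{a,z}(\mathbf x)=\begin{cases}a&\text{if }r\le\frac{a+z}2,\\ z&\text{otherwise.}\end{cases}$$
It proposes $a$ and falls back to $z$ if some agent strictly prefers $z$. A correct prediction implies $r\le2\hat y$, so it never triggers a veto if $a+z\ge4\hat y$. This suggests placing the fallback on the far side of $\frac12$ from the prediction.

> **Mechanism 1: $\alpha$-Veto Mechanism ($\alpha$-VM).**
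> Input: $\mathbf x$, $\hat y\le\frac12$ and $\alpha\in[1,2]$. Let $b=\frac{2\alpha-1}{2\alpha+2}\in[\frac14,\frac12]$.
> 1. If $\hat y\ge\frac14$, return $\max\{\hat y,b\}$.
> 2. Otherwise let $a=\max\{\hat y,\,4\hat y-1+b\}$ and return $\mathrm{Veto}_{a,1-b}(\mathbf x)$.

For $\alpha=1$, this is the rule from the introduction.

**Lemma 3.1.** $\mathrm{Veto}_{a,z}$ is anonymous and strategyproof. If $a\le\frac12$ and the rule returns $a$, then its ratio is at most $2$.

*Proof.* Anonymity is clear. If the outcome is $a$, every agent weakly prefers $a$ to $z$, so nobody can gain. If the outcome is $z$, some agent strictly prefers $z$. She cannot gain, and no other agent can change the outcome.

When $a$ is returned, every agent is within $\max\{a,\frac{z-a}2\}\le\frac12$ of $a$. Lemma 2.2(a) gives the bound. ∎

**Theorem 3.2.** $\alpha$-VM is anonymous, strategyproof, $\alpha$-consistent and $\frac{2\alpha+2}{2\alpha-1}$-robust.

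*Proof.* In Step 2 we have $a<b\le\frac12\le1-b$, so Lemma 3.1 applies. For a fixed prediction, the mechanism is a constant or a veto rule. It is therefore anonymous and strategyproof.

**(Consistency).** Let $\hat y=m$. If the output is $\hat y$, the ratio is $1$. If Step 1 returns $b>\hat y\ge\frac14$, then Lemma 2.2(c) bounds the ratio by
$$\frac{3/2}{1-b}-1=\alpha.$$
In Step 2 we have $r\le2\hat y\le\frac{a+1-b}2$, so the output is $a$. Write $\hat y=\frac14-d$ with $d>0$. If $a>\hat y$, then $a=b-4d$, and Lemma 2.2(c) bounds the ratio by
$$\frac{3/2+2d}{1-b+4d}-1\le\frac{3/2}{1-b}-1=\alpha.$$

**(Robustness).** If the output is the proposal $a$ of Step 2, the ratio is at most $2\le1/b$ by Lemma 3.1. Every other output lies in $[b,1-b]$, so its ratio is at most $1/b$. ∎

The matching lower bound uses four profiles and no characterization theorem.

**Theorem 3.3 (Optimality).** If a deterministic strategyproof mechanism is $\gamma$-consistent and $\beta$-robust with $\beta<\infty$, then $\beta\ge2$ and
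$$(2\gamma-1)(\beta-1)\ge3,\qquad\text{that is,}\qquad\beta\ge\frac{2\gamma+2}{2\gamma-1}.$$

*Proof.* Let $b=1/\beta$. Fix any prediction and let $p=f\langle0,1\rangle$. Finite robustness gives $0<p<1$. In $\langle0,p\rangle$, the agent at $p$ can obtain the outcome $p$ by reporting $1$, so $f\langle0,p\rangle=p$. Similarly $f\langle p,1\rangle=p$. The ratios on these two profiles are $\frac1{1-p}$ and $\frac1p$. Thus
$$b\le p\le1-b,\tag{1}$$
and in particular $\beta\ge2$. Now let $y=f\langle0,\frac12\rangle$. The agent at $\frac12$ does not gain by reporting $1$, so
$$|y-\tfrac12|\le|p-\tfrac12|\le\tfrac12-b.\tag{2}$$
At any location $y$, the agent at $\frac12$ has utility $1-|y-\frac12|$, while an agent at $0$ has utility $1-y\le\frac12+|y-\frac12|$. Therefore
$$\mathrm{ER}(y,\langle0,\tfrac12\rangle)\ge\psi(|y-\tfrac12|),\qquad\text{where }\psi(d)=\frac{1-d}{1/2+d}.\tag{3}$$
Take $\hat y=\frac14$, which is correct for $\langle0,\frac12\rangle$. Since $\psi$ is decreasing, $\gamma\ge\psi(\frac12-b)=\frac{\beta+2}{2\beta-2}$. This rearranges to the claim. ∎

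**Remark 3.4.** For $1<\alpha<2$ we have $\frac{2\alpha+2}{2\alpha-1}<\frac\alpha{\alpha-1}$. Hence, for small $\varepsilon>0$, $(\alpha-\varepsilon)$-VM improves both guarantees of $\alpha$-BIM by $\varepsilon$, contrary to [2, Theorem 3.3].

The trade-off of $\alpha$-BIM is nevertheless optimal among deterministic mechanisms that are *continuous* in the reports. To see this, let $b=1/\beta$, $\hat y=b/2$ and $g(t)=f\langle0,t\rangle$. By (1), $g(1)\ge b$. If $g(b)<b$, then $g$ takes the value $b$ somewhere, and the agent at $b$ gains by lying. So $g(b)\ge b$, and the consistency is at least $1+\frac b{1-g(b)}\ge\frac\beta{\beta-1}$.

**Approximation ratio under bounded prediction error.** Theorem 3.4 of [2] analyzes $\alpha$-BIM when $|\hat y-m|\le\eta$. We determine the best such guarantee over all deterministic mechanisms.

**Theorem 3.5.** Let $2\le\beta<\infty$, $b=1/\beta$ and $\eta\in[0,\frac14]$. Among deterministic, strategyproof, $\beta$-robust mechanisms, the smallest worst-case ratio on inputs with $|\hat y-m|\le\eta$ is exactly
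$$\Gamma(\beta,\eta)=\max\left\{1+4\eta,\ \frac{\min\{1,\ \frac12+b+4\eta\}}{1-b}\right\}.$$
It is attained by an anonymous mechanism that depends on $\beta$ and $\eta$.

The proof is in Appendix A. The mechanism shifts the prediction towards $\frac12$ and raises the veto threshold so that errors up to $\eta$ cause no veto. Since $\Gamma(\beta,\frac14)=2$, the constant location $\frac12$ is optimal for all $\eta\ge\frac14$.

## 4 Randomized Mechanisms

The randomized mechanisms of [2] ignore the reports. We obtain better guarantees by using them.

### 4.1 Randomized Mechanisms without Prediction

Let $\mathrm{med}(\ell,r,a)$ denote the point of $[\ell,r]$ closest to $a$.

> **Mechanism 2: Compensated Median Mechanism (CMM).**
> Input: $\mathbf x$. Let $A=\{0.2,0.3,0.4,0.6,0.7,0.8\}$.
> 1. Compute $y_a=\mathrm{med}(\ell,r,a)$ for $a\in A$, and $z=\frac1{14}\big(4+\sum_{a\in A}y_a\big)$.
> 2. For each $a\in A$, return $y_a$ with probability $\frac1{20}$.
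> 3. With the remaining probability $\frac7{10}$, return $\mathrm{med}(\ell,r,z)$.

An agent may be able to pull $z$ towards herself, but only by pushing some $y_a$ away. The weights ensure that the loss covers the gain.

**Theorem 4.1.** CMM is anonymous and strategyproof, and its approximation ratio is at most $\frac{15223}{8760}<1.738$.

The proof, in Appendix B.1, uses convexity to reduce the bound to eight explicit profiles. We turn to the lower bound.

**Lemma 4.2.** Suppose that a strategyproof mechanism without prediction has ratio at most $\lambda_1$ on $\langle0,\frac23\rangle$ and at most $\lambda_2$ on $\langle\frac13,1\rangle$, where $\lambda_1,\lambda_2\le1+\sqrt2$. Then
$$\frac1{1+\lambda_1}+\frac1{1+\lambda_2}\le\frac34.$$

*Proof.* Let $Y_0,Y_1,Y_2$ be the outputs on $\langle\frac13,\frac23\rangle$, $\langle0,\frac23\rangle$ and $\langle\frac13,1\rangle$. Strategyproofness and the triangle inequality give
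$$\mathbb E|Y_1-\tfrac13|+\mathbb E|Y_2-\tfrac23|\ge\mathbb E|Y_0-\tfrac13|+\mathbb E|Y_0-\tfrac23|\ge\tfrac13.$$
The minimum utilities on the last two profiles are $w_1=\frac23-|Y_1-\frac13|$ and $w_2=\frac23-|Y_2-\frac23|$. Hence $\mathbb Ew_1+\mathbb Ew_2\le1$.

Fix $i\in\{1,2\}$, and put $\mu=1+\lambda_i\le2+\sqrt2$. Let $E_i$ be the envy ratio of $Y_i$ on its profile. If $Y_i$ lies between the agents, then $1+E_i=\frac4{3w_i}$. Otherwise $1+E_i=2+\frac2{3w_i}$. By the AM–GM inequality,
$$\frac4{3w_i}+\frac34\mu^2w_i\ge2\mu\qquad\text{and}\qquad2+\frac2{3w_i}+\frac34\mu^2w_i\ge2+\sqrt2\,\mu\ge2\mu.$$
So $1+E_i+\frac34\mu^2w_i\ge2\mu$ in both cases. Taking expectations and using $\mathbb E[1+E_i]\le\mu$ gives $\mathbb Ew_i\ge\frac4{3(1+\lambda_i)}$. Summing over $i$ proves the lemma. ∎

**Theorem 4.3.** No randomized strategyproof mechanism has an approximation ratio below $5/3$.

*Proof.* If the ratio is $\lambda\le1+\sqrt2$, then Lemma 4.2 gives $\frac2{1+\lambda}\le\frac34$, so $\lambda\ge\frac53$. ∎

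### 4.2 Randomized Mechanisms with Prediction

When $\hat y$ is near $\frac14$, both the proposal and the fallback must be fairly close to the endpoints. However, they are bad on different profiles. It therefore helps to honor a veto only with some probability.

> **Mechanism 3: $\alpha$-Randomized Veto Mechanism ($\alpha$-RVM).**
> Input: $\mathbf x$, $\hat y\le\frac12$ and $\alpha\in[1,\frac54]$. Let $b=\frac{8\alpha-4}{8\alpha+5}$, $a=\frac{\alpha-1+2\hat y}{\alpha+1}$ and $e=1+a-4\hat y$.
> 1. If $a\ge b$, return $a$.
> 2. If $a<b\le e$, return $\mathrm{Veto}_{a,1-b}(\mathbf x)$.
> 3. If $a<b$ and $e<b$, return $\mathrm{Veto}_{a,1-e}(\mathbf x)$ with probability $\frac{4e}3$, and $a$ otherwise.

**Theorem 4.4.** For $\alpha\in[1,\frac54]$, $\alpha$-RVM is anonymous, strategyproof, $\alpha$-consistent and $\big(1+\frac{9/4}{2\alpha-1}\big)$-robust.

The proof is in Appendix B.2. For comparison, the deterministic optimum is $1+\frac3{2\alpha-1}$.

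A fixed lottery over strategyproof mechanisms is strategyproof, and its guarantees are at most the corresponding averages. Mixing $\frac54$-RVM with CMM therefore gives $\alpha$-consistency and $\frac{35-12\alpha}8$-robustness for every $\alpha\in[\frac54,\frac74]$. This is also below the deterministic optimum, as is the ratio of CMM for $\alpha\ge\frac74$.

The guarantees of the Bias-Aware Mechanism [2, Theorem 4.5] vary with the prediction. In the worst case over predictions, they are $\frac74$-consistency and $\frac52$-robustness. The mechanism $\frac54$-RVM has the same robustness with consistency $\frac54$.

**Theorem 4.5.** Every randomized strategyproof mechanism that is $\gamma$-consistent and $\beta$-robust satisfies
$$\beta\ge\max\Big\{\frac53,\ \frac3{2\gamma-1}\Big\}.$$
If moreover $\gamma,\beta\le1+\sqrt2$, then $\frac1{1+\gamma}+\frac1{1+\beta}\le\frac34$.

*Proof.* Fixing the prediction yields a mechanism without prediction, so Theorem 4.3 gives $\beta\ge\frac53$. Fixing $\hat y=\frac13$, which is correct for $\langle0,\frac23\rangle$, and applying Lemma 4.2 gives the last claim.

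Now assume $\beta<\infty$ and fix $\hat y=\frac14$. Let $Y$ and $Y'$ be the outputs on $\langle0,1\rangle$ and $\langle0,\frac12\rangle$, and put $d=\mathbb E|Y-\frac12|$. On $\langle0,1\rangle$, a facility at distance $\delta$ from $\frac12$ has envy ratio $\frac{1/2+\delta}{1/2-\delta}$, which is convex in $\delta$. Jensen's inequality gives $\frac{1/2+d}{1/2-d}\le\beta$, that is, $\frac12+d\le\frac\beta{\beta+1}$.

Strategyproofness gives $\mathbb E|Y'-\frac12|\le d$. The function $\psi$ in (3) is convex and decreasing, so
$$\gamma\ge\psi(d)=\frac{3/2}{1/2+d}-1\ge\frac12+\frac3{2\beta}.$$
This rearranges to $\beta\ge\frac3{2\gamma-1}$. ∎

Thus, at every consistency level in $[1,2]$, randomization improves the optimal robustness, but by at most $1$.

## 5 Conclusion and Discussion

The deterministic consistency–robustness frontier for the envy ratio is $(2\gamma-1)(\beta-1)=3$ for $1\le\gamma\le2$. It is attained by mechanisms with at most two outcomes per prediction, and such mechanisms remain optimal under any prescribed error tolerance. Their advantage over $\alpha$-BIM requires discontinuity in the reports.

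Our randomized bounds do not match. The optimal ratio without predictions lies in $[5/3,1.738]$, and the optimal robustness under perfect consistency lies in $[3,13/4]$. Both values remain open.

## A Omitted Proofs for Section 3

### A.1 Proof of Theorem 3.5

**Upper bound.** For $\hat y\le\frac12$, put
$$t=2\hat y+2\eta,\qquad y_0=\frac t{2+4\eta}\le\frac12,\qquad d=\max\{0,\tfrac12-t\},\qquad a=\max\{y_0,\,b-2d\}.$$
If $t\ge\frac12$, return $a$, which then lies in $[b,\frac12]$. If $t<\frac12$, then $a<\frac12$, and we return $\mathrm{Veto}_{a,1-b}(\mathbf x)$. By Lemmas 2.2(a) and 3.1, this mechanism is anonymous, strategyproof and $\beta$-robust.

Suppose $|\hat y-m|\le\eta$, that is, $t-4\eta\le2m\le t$. Since $\ell<r$, we have $t>0$. If $t<\frac12$, then $\frac{a+1-b}2\ge\frac12-d=t\ge r$, so there is no veto. Thus the output is $a$ in either case. We apply Lemma 2.2(c).

*Case 1: $a\le m$.* The ratio is at most $\frac{2m}a-1\le\frac t{y_0}-1=1+4\eta$.

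*Case 2: $a=y_0>m$.* The ratio is at most $\frac{2-t+4\eta}{1-y_0}-1=1+4\eta$.

*Case 3: $a=b-2d>m$.* Since $2-t\le\frac32+d$, the ratio is at most
$$\frac{\frac32+4\eta+d}{1-b+2d}-1\le\frac{\frac32+4\eta}{1-b}-1=\frac{\frac12+b+4\eta}{1-b}.$$
Also $D(a)=1-a+\ell\ge1-b$, so the ratio is at most $\frac1{1-b}$.

In each case the ratio is at most $\Gamma(\beta,\eta)$.

**Lower bound.** Let $f$ be deterministic, strategyproof and $\beta$-robust. We first show that, for any fixed prediction,
$$f\langle0,t\rangle=y\ \text{ and }\ y\le t'\le t\quad\Longrightarrow\quad f\langle0,t'\rangle=y.\tag{4}$$
Assume $t'<t$ and let $y'=f\langle0,t'\rangle$. Strategyproofness at $t'$ gives $|y'-t'|\le t'-y$, so $y\le y'\le2t'-y<2t-y$. Strategyproofness at $t$ gives $|y'-t|\ge t-y$. Together these force $y'=y$. The mirror image of (4), for the profiles $\langle s,1\rangle$, has the same proof.

*First term.* Take $\hat y=\frac12$ and $p=f\langle0,1\rangle$. By symmetry, assume $p\ge\frac12$. Let $t=\max\{p,1-2\eta\}$. The prediction error on $\langle0,t\rangle$ is at most $\eta$, and the output is $p$ by (4). The ratio is at least
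$$\frac{1-t+p}{1-p}=\frac{\min\{1,p+2\eta\}}{1-p}\ge\min\{2,1+4\eta\}=1+4\eta.$$

*Second term.* Take $\hat y=\frac14-\eta$. The prediction error is at most $\eta$ on every profile $\langle0,t\rangle$ with $\frac12-4\eta\le t\le\frac12$. Let $y=f\langle0,\frac12\rangle$. By (2), $y\ge b$.

If $y\ge\frac12$, the ratio on $\langle0,\frac12\rangle$ is $\frac{3/2-y}{1-y}\ge2\ge\frac1{1-b}$. Otherwise let $t=\max\{y,\frac12-4\eta\}$. By (4), the output on $\langle0,t\rangle$ is $y$, and the ratio is at least
$$\frac{1-t+y}{1-y}=\frac{\min\{1,\frac12+y+4\eta\}}{1-y}\ge\frac{\min\{1,\frac12+b+4\eta\}}{1-b}.\qquad∎$$

## B Omitted Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Strategyproofness.** Anonymity is clear. Suppose agent $i$ misreports, and mark the resulting quantities with primes.

For any fixed $c\in[0,1]$, the point $\mathrm{med}(\ell,r,c)$ is the median of the $n$ reports and $n-1$ copies of $c$. An agent strictly on one side of a median can only move it further away. Applied to $c=a$, this gives
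$$|y_a'-x_i|=|y_a-x_i|+|y_a'-y_a|.$$
Applied to $c=z'$, and combined with the fact that projection onto $[\ell,r]$ is $1$-Lipschitz, it gives
$$|\mathrm{med}(\ell',r',z')-x_i|\ge|\mathrm{med}(\ell,r,z')-x_i|\ge|\mathrm{med}(\ell,r,z)-x_i|-|z'-z|.$$
Since $|z'-z|\le\frac1{14}\sum_a|y_a'-y_a|$, the agent's expected distance increases by at least
$$\Big(\frac1{20}-\frac7{10}\cdot\frac1{14}\Big)\sum_a|y_a'-y_a|=0.$$

**Reduction to six rectangles.** The output always lies in $[\ell,r]$. So if $r-\ell\le0.4$, the ratio is at most $\frac53$ by Lemma 2.2(a). The mechanism commutes with reflection about $\frac12$, so we may assume $r-\ell>0.4$ and $\ell+r\le1$. Then $(\ell,r)$ lies in one of the rectangles
$$[0,0.2]\times J,\quad J\in\{[0.4,0.6],[0.6,0.7],[0.7,0.8],[0.8,1]\},$$
$$[0.2,0.3]\times J,\quad J\in\{[0.6,0.7],[0.7,0.8]\}.$$
Put $v=1-r+\ell$ and $W=1+v$. Projecting $z$ onto $[\ell,r]$ does not increase $G$. Hence Lemma 2.2(b) bounds the ratio by
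$$R(\ell,r)=\frac1{20}\sum_aG(y_a)+\frac7{10}G(z)=W\left(\frac1{20}\sum_a\frac1{D(y_a)}+\frac{7}{10\,D(z)}\right)-1.\tag{5}$$

**Claim.** On each rectangle, $R$ is convex in each variable separately.

*Proof of the claim.* On a fixed rectangle, each $y_a$ is identically equal to $a$, to $\ell$, or to $r$. In the first case, $G(y_a)$ is the maximum of $\frac{1-r+a}{1+\ell-a}$ and its reciprocal, which is separately convex. In the other two cases, $G(y_a)=1/v$. Let $j$ and $k$ count the $y_a$ of the second and third kinds. Then $j,k\le3$.

We have $G(z)+1=\max\{W/D_1,W/D_2\}$, where $D_1=1+\ell-z$ and $D_2=1-r+z$. It therefore suffices to show that
$$H_i=\frac{j+k}{20v}+\frac7{10}\cdot\frac W{D_i}\qquad(i=1,2)$$
is separately convex. The first term is omitted when $j+k=0$.

Differentiate with respect to $\ell$ or $-r$. Then $v$ and $W$ have slope $1$, and $D_i$ has a constant slope $\sigma\in\{\frac j{14},\frac k{14},1-\frac j{14},1-\frac k{14}\}$. Hence
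$$H_i''=\frac{j+k}{10v^3}+\frac75\cdot\frac{\sigma(\sigma W-D_i)}{D_i^3}.$$
On all six rectangles we have $2.1\le\sum_ay_a\le3.1$. So $z\in[\frac37,\frac47]$ and $D_1,D_2\ge\frac37$.

*Case 1: $\sigma\in\{1-\frac j{14},1-\frac k{14}\}$.* Since $D_1+D_2=W\le2$, we have $D_i\le W-\frac37\le\frac{11}{14}W\le\sigma W$. Thus $H_i''\ge0$.

*Case 2: $\sigma\in\{\frac j{14},\frac k{14}\}$.* If $j+k=0$, then $H_i''=0$. Otherwise $H_i''\ge\frac{j+k}{10}(v^{-3}-D_i^{-2})$, so it suffices to show $D_i^2\ge v^3$. On the five rectangles with $r\ge0.6$, we have $z\in[\ell,r]$. Hence $D_i\ge v$, which suffices as $v\le1$. On $[0,0.2]\times[0.4,0.6]$, we have $\ell\le z=\frac{4.9+3r}{14}\le r+\frac1{28}$ and $v\in[0.4,0.8]$. Hence $D_i\ge v-\frac1{28}\ge0.9v$, and $D_i^2\ge0.81v^2\ge v^3$. This proves the claim.

**The corners.** By the claim, the maximum of $R$ on each rectangle is attained at a corner. At $(0.2,0.6)$, $(0.3,0.6)$ and $(0.3,0.7)$, we have $z\in[\ell,r]$ and $r-\ell\le0.4$, so $R\le\frac53$. The corners $(0.2,1)$ and $(0.3,0.8)$ are reflections of $(0,0.8)$ and $(0.2,0.7)$. The table evaluates (5) at the remaining eight corners, rounding $R$ up.

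| $(\ell,r)$ | $W$ | $10\,D(y_a)$ for $a\in A$ | $140\,D(z)$ | $R\le$ |
|---|---|---|---|---|
| $(0,0.4)$ | 1.6 | 8, 7, 6, 6, 6, 6 | 79 | 1.733 |
| $(0,0.6)$ | 1.4 | 6, 7, 6, 4, 4, 4 | 73 | 1.738 |
| $(0,0.7)$ | 1.3 | 5, 6, 6, 4, 3, 3 | 71 | 1.737 |
| $(0,0.8)$ | 1.2 | 4, 5, 6, 4, 3, 2 | 70 | 1.700 |
| $(0,1)$ | 1.0 | 2, 3, 4, 4, 3, 2 | 70 | 1.484 |
| $(0.2,0.4)$ | 1.8 | 8, 9, 8, 8, 8, 8 | 107 | 1.312 |
| $(0.2,0.7)$ | 1.5 | 5, 6, 7, 6, 5, 5 | 99 | 1.292 |
| $(0.2,0.8)$ | 1.4 | 4, 5, 6, 6, 5, 4 | 98 | 1.264 |

The largest value is $R(0,0.6)=\frac75\big(\frac{103}{168}+\frac{98}{73}\big)-1=\frac{15223}{8760}$. ∎

### B.2 Proof of Theorem 4.4

Put $s=2\alpha+1\in[3,\frac72]$ and $\beta=1/b=\frac{s+1/4}{s-2}\in[\frac52,\frac{13}4]$. This $\beta$ is the claimed robustness. The definitions of $a$ and $e$ give
$$sa+e=s-2=(s+\tfrac14)b.\tag{6}$$
In Step 3 we have $a,e<b$, so (6) yields
$$\tfrac b4<e<b\le\tfrac25,\qquad\tfrac3{13}\le\tfrac{3b}4<a<b.\tag{7}$$
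In particular, $\frac{4e}3$ is a probability and $a<\frac12<1-e$. For each prediction, the mechanism is a fixed lottery over constants and veto rules. It is therefore anonymous and strategyproof.

**(Consistency).** In Steps 2 and 3, the veto threshold is at least $\frac{a+1-e}2=2\hat y$. A correct prediction thus always yields the output $a$. Since $a\ge\hat y$, Lemma 2.2(c) bounds the ratio by $\frac{2(1-\hat y)}{1-a}-1=\alpha$.

**(Robustness).** In Step 1, $b\le a\le\frac\alpha{\alpha+1}\le\frac59<1-b$, so the ratio is at most $\beta$. Lemmas 2.2(a) and 3.1 cover Step 2, and also Step 3 when nobody vetoes.

It remains to analyze the lottery that returns $a$ with probability $q=1-\frac{4e}3$ and $z=1-e$ otherwise. By Lemma 2.2(a), its ratio is at most
$$\Phi(\ell,r)=q\,\mathrm{ER}(a,(\ell,r))+(1-q)\,\mathrm{ER}(z,(\ell,r)).$$
The grid $\{0,a,z,1\}^2$ divides $[0,1]^2$ into rectangles. On each of them, both envy ratios have the form $\max\{u_1/u_2,u_2/u_1\}$, where $u_1$ and $u_2$ are positive affine functions of $\ell$ and of $r$, respectively. So $\Phi$ is separately convex on each rectangle, and its maximum is attained at a grid point. It is symmetric and equals $1$ on the diagonal, which leaves six points.

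We need two estimates. Let $\theta=e/a$, which exceeds $\frac14$ by (7). By (6), $\frac1a=\frac{s+\theta}{s-2}$. Hence
$$\frac qa=\beta-\frac13-\Big(\frac43-\frac1{s-2}\Big)\Big(\theta-\frac14\Big)\le\beta-\frac14-\frac\theta3\le\beta-\frac13.\tag{8}$$
By (7) and the AM–GM inequality,
$$q(e+a)\le\tfrac43\big(\tfrac34-e\big)\big(e+\tfrac25\big)\le\tfrac43\big(\tfrac{23}{40}\big)^2<\tfrac49.\tag{9}$$
We also use $\beta\ge\frac52$ and $\frac1a\le\frac{4\beta}3$ throughout.

*Case 1: $(0,1)$.* By (8), $\Phi=q\frac{1-a}a+\frac43(1-e)=\frac qa+\frac13\le\beta$.

*Case 2: $(a,z)$.* By (7), $\Phi=\frac1{e+a}<\frac1b=\beta$.

*Case 3: $(0,a)$.* Here $\Phi=\frac q{1-a}+\frac43(e+a)\le\frac53q+(1-q)+\frac8{15}\le\frac{11}5<\beta$.

*Case 4: $(z,1)$.* By (9), $\Phi=\frac{q(e+a)}a+\frac{4e}{3(1-e)}\le\frac{16}{27}\beta+\frac89\le\beta$.

*Case 5: $(0,z)$.* Here $\Phi=\frac43+q\max\{\frac{e+a}{1-a},\frac{1-a}{e+a}\}$. If the first term attains the maximum, (9) gives $\Phi\le\frac43+\frac{20}{27}<\beta$. For the second term,
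$$\frac{1-a}{e+a}=\frac{\theta+2}{(s-2)(\theta+1)}\le\frac9{5(s-2)}=\frac45(\beta-1).$$
Since $q\le1-\frac b3\le\frac9{10}$, it gives $\Phi\le\frac43+\frac{18}{25}(\beta-1)\le\beta$.

*Case 6: $(a,1)$.* Here $\Phi=\frac qa+\frac{4e}3\max\{\frac{1-e}{e+a},\frac{e+a}{1-e}\}$.

Suppose first that $2e+a\le1$. Then $\Phi=\frac qa+\frac{4\theta(1-e)}{3(1+\theta)}$. By (8), it suffices to show that $4\theta(1-e)\le(\theta+\frac34)(\theta+1)$. Since $e=a\theta\ge\frac3{13}\theta$, the right side minus the left side is at least
$$\tfrac{25}{13}\theta^2-\tfrac94\theta+\tfrac34.$$
This is positive, because its discriminant is $\frac{81}{16}-\frac{75}{13}<0$.

Suppose instead that $2e+a>1$. By (6), $a=1-\frac{2+e}s\le\frac{3-2e}7$. So $e>\frac13$ and $q<\frac59$. By (7), $\frac{e+a}{1-e}\le\frac43$. Therefore
$$\Phi\le\tfrac43(q\beta+1-q)\le\frac{20\beta+16}{27}\le\beta.$$

Thus $\Phi\le\beta$ everywhere, and the mechanism is $\beta$-robust. ∎
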